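# Accelerated and unaccelerated proximal gradient methods beyond the affine-quadratic case: Prescribed limits and the sharp constant √3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moursi, Naguib, Pavlovic and Vavasis [16] proved that, on affine-quadratic problems, the proximal gradient method (PGM) and its accelerated version (APG) both select the solution nearest to the starting point. They also gave a planar example in which the two limits differ. We determine how different the limits can be on solvable convex problems, for the classical stepsize and FISTA parameters. Each weak limit is at least as close to every solution as the starting point is. We show that, when the solution set has infinite codimension, there is no other restriction: any two solutions with this property can be prescribed simultaneously, to any accuracy. Either an unconstrained smooth problem or a convexly constrained least-squares problem suffices. The two limits are always at most $\sqrt3$ times the initial distance to the solution set apart, and $\sqrt3$ is the best dimension-free constant. In $\mathbb R^d$, the best constant falls short of $\sqrt3$ by at least a multiple of $d^{-5}$ and at most a multiple of $d^{-1/2}$.

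## 1 Introduction

Our standing assumptions are that

$$
\boxed{\begin{aligned}&X\text{ is a real Hilbert space},\\ &f:X\to\mathbb R\text{ is convex and has a }\beta\text{-Lipschitz gradient, with }\beta>0,\\ &g:X\to\left]-\infty,+\infty\right]\text{ is proper, convex and lower semicontinuous},\\ &F:=f+g\text{ has a nonempty set }S\text{ of minimizers.}\end{aligned}}
$$

We compare two methods for minimizing $F$, both built on the operator
$$T:=\operatorname{Prox}_{g/\beta}\big(\operatorname{Id}-\tfrac1\beta\nabla f\big).$$
Given $x_0\in X$, PGM produces $p_k:=T^kx_0$. APG starts from $y_0:=x_0$ and produces
$$x_{k+1}=Ty_k,\qquad y_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k).\tag{1}$$
As in [16, Section 3], the parameters satisfy
$$t_0=1,\qquad t_k\ge\frac{k+2}{2},\qquad t_k^2\ge t_{k+1}^2-t_{k+1}.\tag{2}$$
This covers the choice of Nesterov [17] and of Beck and Teboulle [8], as well as $t_k=(k+2)/2$. We fix an arbitrary sequence satisfying (2). The objectives we construct may depend on it, but none of our constants do.

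Both methods converge weakly to points of $S$. For APG, this is due to Boţ, Fadili and Nguyen [10] and to Jang and Ryu [14]. We write
$$x_k\rightharpoonup x^*,\qquad p_k\rightharpoonup p^*,\qquad R:=\operatorname{dist}(x_0,S).$$

**Limit identification and recent work.** Suppose that $f$ is a least-squares function and $g$ is the indicator function of a closed affine subspace. Then $x^*=p^*=P_Sx_0$ by [16, Theorem 4.4]. The convergence is strong under closedness conditions [16, Theorem 5.4], which Bartz, Bauschke, Gao and Moursi [3] have since removed. For general problems, Bauschke and Tung [6] showed that APG need not converge strongly.

Less is known about the location of $x^*$ in general. In the planar example [16, Example 6.5], the ratio $\|x^*-p^*\|/R$ equals $13\sqrt2/128\approx0.14$. The computation in [5, Example 6.2], which uses the Beck–Teboulle parameters on the same problem, gives about $0.18$. A related result of Attia and Koren [1] concerns two accelerated runs from nearby starting points, which can separate exponentially fast.

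**Contribution.** The inequality $\|x_k-s\|\le\|x_0-s\|$ for $s\in S$, proved in [16, Theorem 3.4(i)], and the Fejér monotonicity of PGM place both limits in the closed convex set
$$\boxed{\Sigma:=\{u\in S\mid(\forall s\in S)\ \|u-s\|\le\|x_0-s\|\}.}$$
Our results show how far this information can be improved.

**R1** In every Hilbert space, the APG limits of the problems with a given solution set $S$ form a dense subset of $\Sigma$. Hence $x^*=P_Sx_0$ holds for all such problems and all $x_0$ if and only if $S$ is affine (see Corollary 3.6).

**R2** If $(S-x_0)^\perp$ is infinite-dimensional, then the *pairs* $(x^*,p^*)$ form a dense subset of $\Sigma\times\Sigma$ (see Theorem 4.3). This remains true if either one of the two hypotheses of [16] is retained: we may take $g\equiv0$, or we may take $f$ to be a least-squares function.

**R3** Every problem satisfies $\|x^*-p^*\|\le\sqrt3\,R$, and no smaller constant works in all dimensions (see Theorem 2.4 and Example 4.4).

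**R4** In $\mathbb R^d$, the two limits obey an additional joint inequality (see Theorem 5.3). The best constant $c_d$ in dimension $d$ satisfies
$$c\,d^{-5}\le\sqrt3-c_d\le C\,d^{-1/2}$$
for absolute constants $c,C>0$ (see Corollary 5.4).

**Remark 1.1.** The upper bound in R3 is elementary. The substance lies in R2 and R4, for which we know of no precedent. The examples are worst-case constructions whose terms have very different scales. We do not determine the exact exponent in R4, and we do not treat the more strongly damped parameters of [11], which violate (2).

**Organization and Notation.** Section 2 proves the upper bound. Section 3 shows that suitable objectives make APG perform a list of reflections while PGM performs the corresponding projections. Section 4 designs a list that sends the two methods to prescribed points, and Section 5 treats finite dimensions. Two auxiliary proofs are in the appendices. We write $P_C$ for the projector onto $C$ and $\iota_C$ for its indicator function. Other notation is as in [4].

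Replacing $(f,g)$ by $((f-\min F)/\beta,\ g/\beta)$ does not change $T$. In Sections 2 and 5 we therefore assume that $\beta=1$ and $\min F=0$.

## 2 The location of the limits of PGM and APG

**Fact 2.1.** Let $x\in\operatorname{dom}F$, $y\in X$ and $s\in S$. Then the following hold.

1. $2F(x)-2F(Ty)\ge\|x-Ty\|^2-\|x-y\|^2$.
2. $T$ is nonexpansive, $\operatorname{Fix}T=S$, and $\|Ty-s\|^2\le\|y-s\|^2-\frac12\|y-Ty\|^2$.
3. Each of $(p_k)$ and $(x_k)$ converges weakly to a point of $S$.

*Proof.* (1): See [7, Theorem 10.16]. (2): The operator $T$ is $\frac23$-averaged; see [4, Propositions 26.1(iv) and 4.35]. (3): See [4, Corollary 28.9] and [5, Theorem 6.1]. ∎

By (2), $t_{k+1}\le\frac12+(t_k^2+\frac14)^{1/2}\le t_k+\frac12+\frac1{8t_k}$. Hence
$$t_k\le k+1,\qquad t_k/k\to\tfrac12,\qquad\textstyle\sum_k1/t_k=+\infty.\tag{3}$$
In terms of $z_k:=t_ky_k+(1-t_k)x_k$, iteration (1) reads
$$y_k=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_k,\qquad z_{k+1}=z_k+t_k(Ty_k-y_k),\qquad x_{k+1}=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_{k+1}.\tag{4}$$

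The next lemma uses the energy of [8], tested at points that need not be solutions. Averaging along (4), as we do in part 2, also underlies [10, 14] and [16, Theorem 3.4].

**Lemma 2.2.** Set $\xi_0(u):=\|x_0-u\|^2$ and $\xi_k(u):=\|z_k-u\|^2+2t_{k-1}^2F(x_k)$ for $k\ge1$. Then the following hold for $u\in\operatorname{dom}F$.

1. $\xi_{k+1}(u)\le\xi_k(u)+2t_kF(u)$. In particular, $F(x_k)\le2R^2/(k+1)^2$ for $k\ge1$.
2. There are numbers $\omega_k\ge0$, independent of $u$ and with $\omega_0=0$, such that $\Phi_k:=\|x_k-\cdot\|^2+\omega_k$ satisfies
$$\Phi_l(u)\le\Phi_k(u)+(l+1)^2F(u)\qquad(k\le l).$$

*Proof.* (1): Apply Fact 2.1(1) with $y=y_k$ and $x=(1-1/t_k)x_k+u/t_k$. Convexity and (4) give
$$2t_k^2F(x_{k+1})+\|z_{k+1}-u\|^2\le2(t_k^2-t_k)F(x_k)+2t_kF(u)+\|z_k-u\|^2,$$
where the first term on the right is absent if $k=0$. Now use (2). For the rate, take $u=P_Sx_0$.

(2): Define $\Phi_0:=\xi_0$ and $\Phi_{k+1}:=(1-1/t_k)\Phi_k+\xi_{k+1}/t_k$. These functions have the stated form, by (4) and the identity
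$$(1-\theta)\|x-u\|^2+\theta\|z-u\|^2=\|(1-\theta)x+\theta z-u\|^2+\theta(1-\theta)\|x-z\|^2.$$
Put $s_k:=2F(u)\sum_{j<k}t_j\le(k+1)^2F(u)$. By part 1, $\xi_k(u)-s_k$ is nonincreasing. Its running averages, formed with the weights defining $\Phi_k$, are therefore nonincreasing too. They equal $\Phi_k(u)-\bar s_k$ with $0\le\bar s_k\le s_k$, which proves the claim. ∎

The progress of PGM towards the solution set is measured by
$$\Lambda:=\inf_{s\in S}\big(\|x_0-s\|^2-\|p^*-s\|^2\big)\in[0,R^2].\tag{5}$$

**Lemma 2.3.** Set $\delta_k:=\|p_{k+1}-p_k\|$. Then the following hold.

1. $\|p_l-u\|^2\le\|p_k-u\|^2+2lF(u)$ for $k\le l$ and $u\in\operatorname{dom}F$.
2. $\|p_{k+1}-p_m\|\le\|p_k-p_m\|$ for $k<m$.
3. $F(p_k)\le\Lambda/(k+1)$ for $k\ge1$, and $\sum_{k\ge0}(k+1)\delta_k^2\le3\Lambda$.

In particular, $\Lambda>0$ if $x_0\notin S$.

*Proof.* Fact 2.1(1) gives
$$\|p_{k+1}-u\|^2\le\|p_k-u\|^2+2F(u)-2F(p_{k+1}).$$
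This yields part 1. Taking $u=p_k$ gives $\delta_k^2\le2F(p_k)-2F(p_{k+1})$ for $k\ge1$. Thus $(F(p_k))_{k\ge1}$ is nonincreasing, and taking $u=p_m$ yields part 2.

Now take $u\in S$, sum over $k$, and use the weak lower semicontinuity of the norm. We obtain $2\sum_{k\ge1}F(p_k)\le\Lambda$. Hence $2kF(p_k)\le\Lambda$ and, by summation by parts, $\sum_kk\delta_k^2\le\Lambda$. Finally, Fact 2.1(2) gives $\sum_k\delta_k^2\le2\Lambda$. ∎

**Theorem 2.4 (the upper bound).** We have $x^*,p^*\in\Sigma$ and
$$\|x^*-p^*\|^2\le3R^2-\Lambda.$$

*Proof.* The inclusions follow from Lemmas 2.2(2) and 2.3(1) with $k=0$ and $u\in S$. They imply that $\|x^*-p^*\|$ is at most $\|x_0-p^*\|$ and at most $\|x_0-x^*\|$. Translate so that $P_Sx_0=0$. Then
$$\begin{aligned}3\|x^*-p^*\|^2&\le\|x^*-p^*\|^2+\|x_0-p^*\|^2+\|x_0-x^*\|^2\\&=3\big(\|x_0\|^2+\|x^*\|^2+\|p^*\|^2\big)-\|x_0+x^*+p^*\|^2\le3(3R^2-\Lambda).\qquad∎\end{aligned}$$

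## 3 A general framework for chains of halfspaces

In this section, $\kappa\in\{0,1\}$ is fixed. For a continuous convex function $\varphi:X\to\mathbb R_+$ that vanishes somewhere, we set
$$G_\varphi:=\varphi+\tfrac\kappa2\varphi^2,\qquad T_\varphi:=\operatorname{Prox}_{G_\varphi}.$$
This is the PGM operator for $(f,g)=(0,G_\varphi)$ and $\beta=1$, so Section 2 applies with solution set $\varphi^{-1}(0)$. The two values of $\kappa$ correspond to the two problem classes in R2.

**Lemma 3.1.** The following hold, with $\beta=1$.

1. Let $\kappa=0$, let $f$ be the Moreau envelope of $\varphi$, and let $g\equiv0$. Then $S=\varphi^{-1}(0)$ and $T=T_\varphi$.
2. Let $\kappa=1$. On $X\times\mathbb R$, let $f(x,r)=\frac12(r+1)^2$ and $g=\iota_{\operatorname{epi}\varphi}$. Then $S=\varphi^{-1}(0)\times\{0\}$ and $T(x,r)=(T_\varphi x,\varphi(T_\varphi x))$.

*Proof.* (1): The envelope is convex, has the same minimizers as $\varphi$, and has the $1$-Lipschitz gradient $\operatorname{Id}-\operatorname{Prox}_\varphi$; see [4, Section 12.4].

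(2): The formula for $S$ holds because $\varphi\ge0$. Moreover, $T(x,r)=P_{\operatorname{epi}\varphi}(x,-1)=(w,\varphi(w))$, where $w$ minimizes $\frac12\|w-x\|^2+\frac12(\varphi(w)+1)^2$. ∎

We build $\varphi$ by adding one small term at a time. For $\varepsilon>0$, define
$$h_\varepsilon(r):=\begin{cases}\max\{r,0\},&r\le\varepsilon;\\[2pt] \varepsilon\,\dfrac{1+\kappa\varepsilon r}{1+\kappa\varepsilon^2},&r>\varepsilon.\end{cases}$$
Note that $\varepsilon\le h_\varepsilon(r)\le\min\{r,\varepsilon(1+\varepsilon r)\}$ when $r>\varepsilon$.

**Lemma 3.2.** Set $C:=\varphi^{-1}(0)$, let $D\subseteq C$ be nonempty, closed and convex, and put
$$\varphi_\varepsilon:=\varphi+\varepsilon\operatorname{dist}(\cdot,D),\qquad T_\varepsilon:=T_{\varphi_\varepsilon}.$$
Mark the iterates generated by $T_\varepsilon$ from $x_0$ with a superscript $\varepsilon$. Then the following hold.

1. For each fixed $k$, the points $x_k^\varepsilon,z_k^\varepsilon,p_k^\varepsilon$ converge as $\varepsilon\downarrow0$ to the corresponding iterates for $T_\varphi$.
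2. Let $x\in C\setminus D$, $r:=\operatorname{dist}(x,D)$ and $\nu:=(x-P_Dx)/r$. Then $T_\varepsilon x=x-h_\varepsilon(r)\nu$.
3. If $x\in C$, then $T_\varepsilon^kx=P_Dx$ for all large $k$.

*Proof.* (1): We have $G_{\varphi_\varepsilon}\ge G_\varphi$. Strong convexity of the proximal subproblem therefore gives
$$\tfrac12\|T_\varepsilon x-T_\varphi x\|^2\le(G_{\varphi_\varepsilon}-G_\varphi)(T_\varphi x)\to0.$$
All these operators are nonexpansive, so the claim follows by induction on $k$.

(2): Put $h:=h_\varepsilon(r)$ and $w:=x-h\nu\in[x,P_Dx]\subseteq C$. Then $0\in\partial\varphi(w)$. Also $\theta\nu\in\partial\operatorname{dist}(\cdot,D)(w)$ for $\theta:=\min\{1,r/\varepsilon\}$, since $w=P_Dx$ if $r\le\varepsilon$. Hence
$$x-w=h\nu=\big(1+\kappa\varepsilon(r-h)\big)\varepsilon\theta\nu\in\partial G_{\varphi_\varepsilon}(w).$$

(3): Iterate part 2. ∎

Thus a small additional term makes PGM project. The next two lemmas show that it makes APG reflect. As in [16, Proposition 6.4], the accelerated iterates enter the solution set and then keep moving by momentum alone.

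**Lemma 3.3.** Fix $K\ge1$ and $b,b'>0$. For each $\varepsilon>0$, let the real sequences $(x_k,y_k,z_k)_{k\ge K}$ satisfy (4) with $T=\operatorname{Id}-h_\varepsilon$. Suppose that $z_K\to b$ and $x_K\to b'$ as $\varepsilon\downarrow0$. Then, for small $\varepsilon$, the sequence $(z_k)$ is nonincreasing and eventually constant. Its final value tends to $-b$ as $\varepsilon\downarrow0$.

*Proof.* See Appendix A. ∎

We say that APG *settles at* $a$ if $z_k=a$ for all large $k$. In that case $x_k\to a$, by (3) and (4). For a closed halfspace $H$, set $\operatorname{Ref}_H:=2P_H-\operatorname{Id}$. This nonexpansive map fixes the points of $H$ and sends every other point to its mirror image.

**Lemma 3.4.** Let $H$ be a closed halfspace. Suppose that APG for $T_\varphi$ settles at $a\in\operatorname{int}C$ and that $a':=\operatorname{Ref}_Ha\in\operatorname{int}(C\cap H)$. Take $D:=C\cap H$ in Lemma 3.2. Then, for small $\varepsilon$, APG for $T_\varepsilon$ settles at a point $a_\varepsilon$, and $a_\varepsilon\to a'$ as $\varepsilon\downarrow0$.

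*Proof.* Choose an open ball $B$ centred at $0$ such that $W:=[a,a']+B\subseteq C$ and $a'+B\subseteq H$. Choose $K\ge1$ with $z_K=a$ and $x_K\in a+B$. By Lemma 3.2(1), $x_K^\varepsilon$ and $z_K^\varepsilon$ lie in $a+B$ for small $\varepsilon$.

Suppose first that $a\in H$. Then $a'=a$ and $W\subseteq D=\operatorname{Fix}T_\varepsilon$. By (4) and induction, $z_k^\varepsilon=z_K^\varepsilon$ for $k\ge K$, as required.

Suppose now that $a\notin H$. Write $H=\{y\mid\langle\nu,y\rangle\le\gamma\}$ with $\|\nu\|=1$. The projector $P_H$ is nonexpansive and maps $[a,a']$ into itself, so it maps $W$ into $W\cap H\subseteq D$. Hence $P_D=P_H$ on $W$. By Lemma 3.2(2), $T_\varepsilon$ agrees on $W$ with the map
$$y\mapsto y-h_\varepsilon(\langle\nu,y\rangle-\gamma)\nu.$$

Run (4) with this map, starting from $(x_K^\varepsilon,z_K^\varepsilon)$. The ball $a+B$ misses $H$, so Lemma 3.3 applies to the coordinate $\langle\nu,\cdot\rangle-\gamma$. It shows that the $z$-iterates move monotonically along a segment from $z_K^\varepsilon$ to a final value $a_\varepsilon$, with $a_\varepsilon\to a'$. For small $\varepsilon$, this segment lies in the convex set $W$. By (4), so do all the $x$- and $y$-iterates. This run is therefore the run of $T_\varepsilon$. ∎

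Let $S$ be a nonempty closed convex set and let $x_0\in X$. A *chain* is a finite list $H_1,\dots,H_n$ of closed halfspaces. With it we associate $C_0:=X$, $r_0:=\pi_0:=x_0$ and
$$C_j:=C_{j-1}\cap H_j,\qquad r_j:=\operatorname{Ref}_{H_j}r_{j-1},\qquad\pi_j:=P_{C_j}\pi_{j-1}.$$
The chain is *admissible* if $S\subseteq C_n$ and $r_j\in\operatorname{int}C_j$ for every $j$.

**Theorem 3.5 (realization of a chain).** Consider an admissible chain, let $u,v\in S$, and let $\delta>0$. Then there are positive weights $\varepsilon_1,\dots,\varepsilon_{n+1}$ such that
$$\varphi:=\sum_{j=1}^n\varepsilon_j\operatorname{dist}(\cdot,C_j)+\varepsilon_{n+1}\operatorname{dist}(\cdot,S)$$
has zero set $S$, and the limits for $T_\varphi$ satisfy
$$\|x^*-u\|<\|r_n-u\|+\delta,\qquad\|p^*-v\|<\|\pi_n-v\|+\delta.$$

*Proof.* Let $\varphi_j$ be the sum of the first $j$ terms. Its zero set is $C_j$.

**Claim.** For $0\le j\le n$ and every $\delta>0$, the first $j$ weights can be chosen so that, for $T_{\varphi_j}$, APG settles at a point $a$ with $\|a-r_j\|<\delta$, and $\limsup_k\|p_k-\pi_j\|<\delta$.

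For $j=0$, the operator is $\operatorname{Id}$ and the claim holds. Assume it for some $j<n$. By admissibility, we may shrink $\delta$ so that $a\in\operatorname{int}C_j$ and $\operatorname{Ref}_{H_{j+1}}a\in\operatorname{int}C_{j+1}$. Since $\|\operatorname{Ref}_{H_{j+1}}a-r_{j+1}\|<\delta$, Lemma 3.4 gives the assertion on APG for all small $\varepsilon=\varepsilon_{j+1}$.

For PGM, choose $K$ with $\|p_K-\pi_j\|<\delta$. By Lemma 3.2(1), $\|p_K^\varepsilon-\pi_j\|<\delta$ for small $\varepsilon$. By Lemma 3.2(3), $T_\varepsilon^k\pi_j=\pi_{j+1}$ for large $k$. Nonexpansiveness now gives $\limsup_k\|p_k^\varepsilon-\pi_{j+1}\|<\delta$. This proves the claim.

Apply the claim with $j=n$, shrinking $\delta$ so that $a\in\operatorname{int}C_n$. Choose $K\ge1$ with $z_K=a$, $x_K\in C_n$ and $\|p_K-\pi_n\|<\delta$. Now add the term $\varepsilon\operatorname{dist}(\cdot,S)$. Since $\varphi_n(x_K)=0$, Lemma 3.2(1) shows that the energy of the new problem satisfies
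$$\xi_K^\varepsilon(u)\to\|a-u\|^2\qquad(\varepsilon\downarrow0).$$
By Lemma 2.2(1), $\|z_k^\varepsilon-u\|^2\le\xi_K^\varepsilon(u)$ for $k\ge K$. By (3) and (4), it follows that $\|x^*-u\|^2\le\xi_K^\varepsilon(u)$. Fejér monotonicity gives $\|p^*-v\|\le\|p_K^\varepsilon-v\|$. Both conclusions therefore hold for small $\varepsilon$. ∎

**Corollary 3.6.** Let $S\subseteq X$ be nonempty, closed and convex. Then the following hold.

1. For each $x_0$, the APG limits of the problems with solution set $S$ form a dense subset of $\Sigma$. Problems with $g\equiv0$ suffice.
2. The identity $x^*=P_Sx_0$ holds for every $x_0$ and every problem with solution set $S$ if and only if $S$ is affine. In that case, $p^*=P_Sx_0$ as well.

*Proof.* (1): If $x_0\in S$, then $\Sigma=\{x_0\}$. Otherwise, let $u\in\Sigma$. The single halfspace $\{y\mid\|y-u\|\le\|y-x_0\|\}$ is an admissible chain with $r_1=u$. Apply Theorem 3.5 and Lemma 3.1(1).

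(2): Let $S$ be affine and let $u\in\Sigma$. The affine function $s\mapsto\|x_0-s\|^2-\|u-s\|^2$ is nonnegative on $S$, hence constant there. Thus $x_0-u\perp S-S$, and so $\Sigma=\{P_Sx_0\}$.

If $S$ is not affine, pick $y\in(\operatorname{aff}S)\setminus S$ and set $\nu:=y-P_Sy$. The functional $\langle\nu,\cdot\rangle$ attains its maximum $\gamma$ over $S$. It is not constant on $S$, because $\langle\nu,y\rangle>\gamma$. Choose $u\in S$ with $\langle\nu,u\rangle<\gamma$, and let $x_0$ be the mirror image of $u$ in the hyperplane $\langle\nu,\cdot\rangle=\gamma$. Then $u\in\Sigma$. Also $u\ne P_Sx_0$, since $u$ does not maximize $\langle\nu,\cdot\rangle$ over $S$. Now use part 1. ∎

## 4 Prescribing both limits

The difficulty in prescribing both limits is that every halfspace acts on both methods. Suppose that the APG and PGM points lie outside a halfspace, at distances $s$ and $s'$ from it. Reflecting the first and projecting the second changes their squared distance by $2ss'-s'^2$. The projection also reduces the squared distance from the PGM point to every solution by at least $s'^2$, and this loss cannot be recovered.

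We will therefore use many halfspaces with $s'\ll s$, so that the gains add up while the total loss stays small. Between these halfspaces, PGM is moved along semicircles by many small projections, which APG does not notice. Turning a point at almost no loss in this way is a known device; see, e.g., Hundal [13].

**Proposition 4.1.** Set $a_{-1}:=b_{-1}:=x_0$. Let $a_i,q_i,b_i\in X$ for $0\le i\le N$, and define the affine functions
$$A_i(y):=\|y-a_{i-1}\|^2-\|y-a_i\|^2,\qquad B_i(y):=\|y-q_i\|^2-\|y-b_i\|^2.$$
Suppose that, for $0\le i\le N$:

- **(a)** $A_i$ and $B_i$ are nonnegative on $S$;
- **(b)** $A_i$ and $B_i$ are positive at $a_m$ for $m\ge i$;
- **(c)** $A_i$ and $B_i$ are nonnegative at $b_m$ for $m\ge i$, and at $q_m$ for $m>i$;
- **(d)** $q_i$ is the projection of $b_{i-1}$ onto $\{A_i\ge0\}$.

Suppose also that there are orthonormal vectors $e_0',\dots,e_N'$ orthogonal to $S$, to $x_0$ and to all these points.

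Then, for every $\delta>0$, there is an admissible chain with $r_n=a_N$, $b_N\in C_n$ and $\|\pi_n-b_N\|<\delta$. Moreover, $\operatorname{int}C_n$ contains every point of $\{e_0',\dots,e_N'\}^\perp$ at which all the $A_i$ and $B_i$ are positive.

*Proof.* By (b), $a_i\ne a_{i-1}$ and $b_i\ne q_i$. Fix an integer $M\ge3$ and put $\theta_l:=l\pi/M$. For a given $i$, set
$$c:=\tfrac12(b_i+q_i),\qquad\alpha:=\tfrac12(b_i-q_i),\qquad\alpha':=\|\alpha\|e_i',$$
$$\nu_l:=\sin\theta_l\,\alpha+\cos\theta_l\,\alpha',\qquad\zeta_l:=-\cos\theta_l\,\alpha+\sin\theta_l\,\alpha'.$$
The chain consists of rounds $i=0,\dots,N$. Round $i$ starts with $\{A_i\ge0\}$ and continues with the *fan*
$$H_{i,l}:=\{y\mid\langle\nu_l,y-c\rangle\ge0\},\qquad l=1,\dots,M-1.$$

If $y\perp e_i'$, then $\langle\nu_l,y-c\rangle=\frac14\sin\theta_l\,B_i(y)$. This proves the last assertion. By (a)–(c), every halfspace of round $i$ therefore contains $S$, the points $b_m$ with $m\ge i$, and the points $q_m$ with $m>i$. Its interior contains the points $a_m$ with $m\ge i$. The first reflection of round $i$ sends $a_{i-1}$ to $a_i$, and the others fix $a_i$. Hence the chain is admissible, $r_n=a_N$ and $b_N\in C_n$.

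Next we follow the projections of round $i$, starting from $b_{i-1}$. Put $q_{i,l}:=c+\cos^l(\pi/M)\,\zeta_l$. By (d), the projection onto the first halfspace is $q_{i,0}=q_i$. Since $\zeta_l\perp\nu_l$ and
$$\zeta_{l-1}=\cos(\pi/M)\,\zeta_l-\sin(\pi/M)\,\nu_l,$$
the projection of $q_{i,l-1}$ onto $H_{i,l}$ is $q_{i,l}$.

Each $q_{i,l}$ also lies in all earlier halfspaces of the chain. For those in the same fan, this follows from $\langle\nu_j,\zeta_l\rangle=\|\alpha\|^2\sin(\theta_l-\theta_j)\ge0$ for $j\le l$. Those preceding the fan contain $[q_i,b_i]$ and have normals orthogonal to $e_i'$, while $q_{i,l}\in[q_i,b_i]+\mathbb Re_i'$.

The points $q_{i,l}$ are thus also the successive projections onto the intersections $C_j$. So round $i$ maps $b_{i-1}$ to $q_{i,M-1}$. By nonexpansiveness,
$$\|\pi_n-b_N\|\le\sum_{i=0}^N\|q_{i,M-1}-b_i\|,$$
and the right side tends to $0$ as $M\to\infty$. ∎

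We now construct the points. We use Pierra's product space [18] to split each of the two motions into $N$ orthogonal steps.

**Lemma 4.2.** Suppose that $x_0=0\notin S$, that $N\ge48^2$ is an integer, and that $\dim S^\perp\ge4N+1$. Let $u,v\in\Sigma$. Then there is an admissible chain with
$$\|r_n-u\|<54R/\sqrt N,\qquad\|\pi_n-v\|<54R/\sqrt N.$$

*Proof.* Membership in $\Sigma$ gives
$$(\forall s\in S)\qquad2\langle u,s\rangle\ge\|u\|^2,\qquad2\langle v,s\rangle\ge\|v\|^2.\tag{6}$$
Taking $s\in\{u,v,P_S0\}$ and using Cauchy–Schwarz, we find
$$\|u\|,\|v\|\in[R,2R],\qquad\max\{\|u\|^2,\|v\|^2\}\le2\langle u,v\rangle\le4\|v\|^2.\tag{7}$$

*Step 1: The points.* Choose a unit vector $e\in S^\perp$ and set
$$\eta:=6/\sqrt N\le\tfrac18,\qquad\tau:=1-4\eta\ge\tfrac12,\qquad\rho:=\tfrac12\sqrt\eta\,\|u\|,\qquad\sigma:=\tfrac12\rho,$$
$$o:=\eta u+\rho e,\qquad U:=\tau u-\rho e,\qquad V:=\tau v-\rho e.$$
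By (7),
$$\|U\|\le\|u\|,\qquad2\langle U,V\rangle>\|U\|^2,\qquad0<\Gamma:=2\langle U,V\rangle-\|V\|^2\le\|U\|^2.\tag{8}$$

Let $E:=\overline{\operatorname{span}}(S\cup\{e\})$ and $\Pi:=\operatorname{span}\{U,V\}$. Equip $\Pi^N$ with the average of the coordinate inner products. The orthogonal complement of its diagonal has dimension at most $2N-2$. Hence there is a linear isometry $J:\Pi^N\to X$ that sends $(w,\dots,w)$ to $w$ and maps this complement into $E^\perp$.

Let $U_i$ be the image under $J$ of the vector with $U$ in position $i$ and zeros elsewhere. Define $V_i$ likewise. Then $\sum_iU_i=U$ and $\sum_iV_i=V$. For $y\in E$, and with $\delta_{ij}$ the Kronecker symbol,
$$N\langle U_i,y\rangle=\langle U,y\rangle,\qquad N\langle V_i,y\rangle=\langle V,y\rangle,$$
$$N\langle U_i,U_j\rangle=\delta_{ij}\|U\|^2,\qquad N\langle U_i,V_j\rangle=\delta_{ij}\langle U,V\rangle,\qquad N\langle V_i,V_j\rangle=\delta_{ij}\|V\|^2.$$
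There is still room for orthonormal vectors $e_0,\dots,e_N,e_0',\dots,e_N'$ orthogonal to $E$ and to $\operatorname{ran}J$. Set
$$\lambda:=\frac{\|U\|^2}{2\|U\|^2+2N\sigma^2},\qquad\text{so that}\qquad0<\lambda\le\frac{8}{N\eta}=\frac{2\eta}9.\tag{9}$$
For $0\le i\le N$, define
$$a_i:=o+\sum_{j=1}^iU_j+\sigma e_i,\qquad w_i:=o+\sum_{j=1}^iV_j,\qquad b_i:=\lambda a_i+(1-\lambda)w_i.$$
Finally, put $q_0:=a_0/2$, put $q_i:=\lambda a_i+(1-\lambda)w_{i-1}$ for $1\le i\le N$, and put $a_{N+1}:=o+U$. We verify (a)–(d), including (b) for $m=N+1$.

*Step 2: The indices $1\le i\le N$.* We have $a_i-a_{i-1}=U_i+\sigma(e_i-e_{i-1})$ and $b_i-q_i=(1-\lambda)V_i$. Expanding the squares gives
$$NA_i(y)=2N\langle U_i,y-o\rangle-\|U\|^2+2N\sigma\langle e_i-e_{i-1},y\rangle,$$
$$\frac{NB_i(y)}{1-\lambda}=2N\langle V_i,y-o\rangle-\|V\|^2-\lambda\Gamma.$$
The values we need are as follows.

| $y$ | $NA_i(y)$ | $NB_i(y)/(1-\lambda)$ |
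|---|---|---|
| $s\in S$ | $2\langle U,s-o\rangle-\lVert U\rVert^2$ | $2\langle V,s-o\rangle-\lVert V\rVert^2-\lambda\Gamma$ |
| $a_m$, $i\le m\le N+1$ | $\lVert U\rVert^2+2N\sigma^2\delta_{im}$ | $(1-\lambda)\Gamma$ |
| $w_m$, $i\le m\le N$ | $2\langle U,V\rangle-\lVert U\rVert^2$ | $\lVert V\rVert^2-\lambda\Gamma$ |
| $w_{i-1}$ | $-\lVert U\rVert^2$ | $-\lVert V\rVert^2-\lambda\Gamma$ |

(a): By (6) and (7),
$$\begin{aligned}2\langle V,s-o\rangle-\|V\|^2&=\tau\big(2\langle v,s\rangle-2\eta\langle u,v\rangle-\tau\|v\|^2\big)+\rho^2\\&\ge\tau(1-4\eta-\tau)\|v\|^2+\rho^2=\rho^2.\end{aligned}$$
The same estimate holds with $(U,u)$ in place of $(V,v)$. By (8) and (9), $\lambda\Gamma\le\frac29\eta\|u\|^2\le\rho^2$. Both entries of the first row are therefore nonnegative.

(b): This follows from the second row and (8).

(c): The points in question have the form $\lambda a_m+(1-\lambda)w_l$ with $m,l\ge i$. At such a point, $A_i$ is positive by (8), and $NB_i/(1-\lambda)$ equals $(1-\lambda)\|V\|^2$.

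(d): By (9), $NA_i(q_i)=\lambda(\|U\|^2+2N\sigma^2)-(1-\lambda)\|U\|^2=0$. Moreover, $q_i-b_{i-1}=\lambda(a_i-a_{i-1})$ is an inward normal of $\{A_i\ge0\}$.

*Step 3: The index $i=0$.* Condition (d) holds because $b_{-1}=a_{-1}=0$. Consider the convex set
$$Z:=\{y\mid\langle o,y\rangle\ge\|o\|^2,\ 0\le\langle e_0,y\rangle\le\sigma\}.$$
It contains $S$, since $\langle o,s\rangle\ge\frac\eta2\|u\|^2\ge(\eta^2+\frac\eta4)\|u\|^2=\|o\|^2$. Both $\langle o,U\rangle$ and $\langle o,V\rangle$ are at least $\eta(\frac\tau2-\frac14)\|u\|^2\ge0$. Hence $Z$ contains all the $a_m$ and $w_m$. It therefore also contains all the $b_m$, and the $q_m$ with $m\ge1$.

We have $a_0=o+\sigma e_0$, $b_0=o+\lambda\sigma e_0$ and $\|o\|\ge2\sigma$. For $y\in Z$, it follows that
$$A_0(y)=2\langle a_0,y\rangle-\|a_0\|^2\ge\|o\|^2-\sigma^2>0,$$
$$B_0(y)=\langle o,y\rangle+(2\lambda-1)\sigma\langle e_0,y\rangle-\tfrac34\|o\|^2+(\tfrac14-\lambda^2)\sigma^2\ge\tfrac14\|o\|^2-\tfrac34\sigma^2>0.$$
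This proves (a)–(c).

*Step 4: The endpoints.* Take the chain of Proposition 4.1 with $\delta=\eta R/3$, and append the halfspace $\{y\mid\langle e_N,y\rangle\le\sigma/2\}$. This halfspace contains $S$ and $b_N$, and it reflects $a_N$ to $a_{N+1}$. Since (b) holds for $m=N+1$, the longer chain is admissible. Its endpoints satisfy $r_n=a_{N+1}=(1-3\eta)u$ and $\|\pi_n-b_N\|<\eta R/3$.

Thus $\|r_n-u\|\le6\eta R$. By (7), $\|u-v\|\le\|v\|\le2R$, and so
$$\|w_N-v\|=\eta\|u-4v\|\le8\eta R,\qquad\|b_N-w_N\|\le\lambda(\|u-v\|+\sigma)\le\tfrac23\eta R.$$
Altogether, $\|\pi_n-v\|<9\eta R=54R/\sqrt N$. ∎

Our main result follows.

**Theorem 4.3 (prescribed limits of APG and PGM).** Let $S\subseteq X$ be nonempty, closed and convex, let $x_0\in X$, and let $u,v\in\Sigma$. Suppose that $N\ge48^2$ is an integer and that $\dim(S-x_0)^\perp\ge4N+2$. Consider the following two classes of problems, with $\beta=1$.

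1. $f$ is convex and $1$-smooth, and $g\equiv0$.
2. $f=\frac12(\langle\nu,\cdot\rangle-\gamma)^2$ for a unit vector $\nu$ and a real number $\gamma$, and $g$ is the indicator function of a closed convex set.

Then each class contains a problem with solution set $S$ for which
$$\|x^*-u\|\le\frac{54R}{\sqrt N},\qquad\|p^*-v\|\le\frac{54R}{\sqrt N}.$$
In particular, if $(S-x_0)^\perp$ is infinite-dimensional, then in either class the pairs $(x^*,p^*)$ of the problems with solution set $S$ have closure $\Sigma\times\Sigma$.

*Proof.* Translate so that $x_0=0$. If $0\in S$, then $u=v=0$, and $\varphi=\operatorname{dist}(\cdot,S)$ works in both constructions below. So assume that $0\notin S$.

For the first class, combine Lemma 4.2, Theorem 3.5 with $\kappa=0$, and Lemma 3.1(1).

For the second class, choose a unit vector $\nu\in S^\perp$ and identify $X$ with $\{\nu\}^\perp\times\mathbb R$. Apply Lemma 4.2 and Theorem 3.5 in $\{\nu\}^\perp$, with $\kappa=1$. By Lemma 3.1(2), the first components of the iterates in $X$ are the iterates for $T_\varphi$. The last components of the limits vanish, because the limits lie in $S$.

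The final assertion follows by letting $N\to\infty$ and recalling Theorem 2.4. ∎

**Example 4.4 (sharpness of $\sqrt3$).** Let $x_0,u,v$ be unit vectors with $x_0+u+v=0$, and let $S:=\operatorname{conv}\{0,u,v\}$. Their pairwise inner products equal $-\frac12$, so $P_Sx_0=0$ and $R=1$.

After squaring, the inequality defining $\Sigma$ is affine in $s$. Checking it at $s=0,u,v$ shows that $u,v\in\Sigma$. If $N\ge48^2$ and $\dim X\ge4N+4$, then each class in Theorem 4.3 contains a problem with
$$\|x^*-p^*\|\ge\|u-v\|-\frac{108}{\sqrt N}=\sqrt3-\frac{108}{\sqrt N}.$$

**Example 4.5.** Let $X$ be infinite-dimensional, let $\|x_0\|=1$, and let $S:=[0,-x_0]$. Then $\Sigma=S$. By Theorem 4.3, either method can end arbitrarily close to $P_Sx_0=0$ while the other ends arbitrarily close to $-x_0$, which is twice as far from $x_0$.

## 5 The finite-dimensional case

In this section, $X=\mathbb R^d$. By Theorem 2.4, the ratio $\|x^*-p^*\|/R$ can approach $\sqrt3$ only if $\Lambda/R^2$ approaches $0$. We show that, for fixed $d$, a small value of $\Lambda/R^2$ forces the two limits together.

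The first ingredient is the finite length of PGM, due to Böhm and Daniilidis [9] and based on [12, 15]. We need an explicit constant, and we include a short version of the known argument.

**Lemma 5.1.** We have $\sum_k\|p_{k+1}-p_k\|\le LR$, where $L:=8\sqrt{d+1}\,\big(1+4\sqrt{d+1}\big)^d$.

*Proof.* See Appendix B. ∎

The second ingredient bounds the squared increments of APG along geometrically spaced times. Its proof borrows the determinant-doubling argument for barycentric spanners from Awerbuch and Kleinberg [2].

**Lemma 5.2.** Let $n\ge1$. For $0\le i\le n$, let $\Psi_i=\|Y_i-\cdot\|^2+\omega_i$, where $Y_i\in\mathbb R^d$, $\omega_i\ge0$, $\omega_0=0$ and $\Psi_i(0)\le1$. Suppose that
$$\Psi_{i+1}(Y_l)\le\Psi_i(Y_l)+4^{2+i-l}\qquad(0\le i<l\le n).$$
Then
$$\sum_{i<n}\|Y_{i+1}-Y_i\|^2\le38(d+1)\log_2\big(2n(d+1)\big)+10.$$

*Proof.* Note that $\|Y_i\|\le1$. The function $\Delta_i:=\Psi_i-\Psi_{i+1}$ is affine. Viewed as a linear functional of $(y,1)\in\mathbb R^{d+1}$, it has norm at most $\sqrt{4^2+1}<5$.

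For each $l$, we have $\sum_{i<l}\Delta_i(Y_l)\le\Psi_0(Y_l)\le4$. By hypothesis, the negative parts of these terms add up to at most $16/3$. Hence
$$\sum_{i<l}|\Delta_i(Y_l)|\le15.\tag{10}$$

Set $\delta:=1/(n(d+1))$, and start from the standard basis of $\mathbb R^{d+1}$ multiplied by $\delta$. For $i=n-1,\dots,0$, expand $(Y_i,1)$ in the current basis. If some coefficient exceeds $2$ in absolute value, replace the corresponding basis vector by $(Y_i,1)$.

Let $I$ be the set of indices at which a replacement occurs. The absolute determinant of the basis starts at $\delta^{d+1}$ and at least doubles at each replacement. By Hadamard's inequality, it never exceeds $2^{d+1}$. Therefore
$$|I|\le(d+1)\log_2(2/\delta).$$

If $i\in I$, then $|\Delta_i(Y_i)|\le5\sqrt2<8$. If $i\notin I$, the expansion of $(Y_i,1)$ gives
$$|\Delta_i(Y_i)|\le2\sum_{l\in I,\ l>i}|\Delta_i(Y_l)|+10(d+1)\delta.$$
Summing over $i$ and using (10), we obtain $\sum_{i<n}|\Delta_i(Y_i)|\le38|I|+10$. Finally,
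$$-\sum_{i<n}\Delta_i(Y_i)=\sum_{i<n}\|Y_{i+1}-Y_i\|^2+\omega_n.\qquad∎$$

**Theorem 5.3 (a joint inequality in finite dimensions).** There is an absolute constant $C$ such that, for every problem on $\mathbb R^d$ and every $x_0\notin S$, with $\Lambda$ as in (5),
$$\|x^*-p^*\|^4\le C\,d\,\Big(d\log(d+1)+\log\frac{R^2}\Lambda\Big)^3R^2\Lambda.$$

*Proof.* Translate so that $P_Sx_0=0$. After replacing $f$ and $g$ by $f(R\,\cdot)/R^2$ and $g(R\,\cdot)/R^2$, we may assume that $R=1$. Then $0<\Lambda\le1$.

*Step 1: Sampling the two sequences.* Let $\ell_n:=\sum_{k=4^n-1}^{4^{n+1}-2}\|p_{k+1}-p_k\|$. This sum has $3\cdot4^n$ terms, each with $k+1\ge4^n$. By Cauchy–Schwarz and Lemmas 2.3(3) and 5.1,
$$\sum_n\ell_n^2\le9\Lambda,\qquad\sum_n\ell_n\le L.$$

Fix an integer $\bar n\ge1$ and define $0=n_0<\dots<n_N=\bar n$ as follows. The index $n_{i+1}$ is the least $n>n_i$ such that $\ell_{n_i}+\dots+\ell_{n-1}\ge\Lambda/L$ or $n=\bar n$. For $i\ge N$, continue with $n_{i+1}:=n_i+1$. Let $m$ be the least integer with $2^m\ge1+L^2/\Lambda$. Then $N\le2^m$ and $2^{-m}\le\Lambda$. Set
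$$Y_i:=x_{2^{n_i}-1},\qquad\Psi_i:=\Phi_{2^{n_i}-1},\qquad Q_i:=p_{4^{n_i}-1},$$
$$a_i:=\|Y_{i+1}-Y_i\|,\qquad b_i:=\|Q_{i+1}-Q_i\|.$$
We have $b_i\le s_i+\ell_{n_{i+1}-1}$, where $s_i:=\sum_{n=n_i}^{n_{i+1}-2}\ell_n<\Lambda/L$ and $\sum_is_i\le L$. Hence
$$\sum_ib_i^2\le2\Lambda+18\Lambda=20\Lambda.\tag{11}$$

*Step 2: Both sequences almost approach all later points.* Let $l>i$ and $y\in\{Y_l,Q_l\}$. By Lemmas 2.2(1) and 2.3(3), $F(y)\le2\cdot4^{-n_l}$. Since $n_l-n_{i+1}\ge l-i-1$, Lemmas 2.2(2) and 2.3(1) yield
$$\Psi_{i+1}(y)-\Psi_i(y)\le4^{2+i-l},\qquad\|Q_{i+1}-y\|^2-\|Q_i-y\|^2\le4^{2+i-l}.\tag{12}$$
Also $\Psi_i(0)\le1$. Lemma 5.2, with $n=N+m\le2^{m+1}$, therefore gives
$$\sum_{i<N+m}a_i^2\le W:=38(d+1)\big(m+2+\log_2(d+1)\big)+10.\tag{13}$$

*Step 3: Comparing the sequences.* The left sides in (12) are affine in $y$, with Lipschitz constants $2a_i$ and $2b_i$. We compare the first with its value at $Q_{i+m}$ and the second with its value at $Y_{i+m}$:
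$$\Psi_{i+1}(Q_i)-\Psi_i(Q_i)\le4^{2-m}+2a_i\sum_{j=i}^{i+m-1}b_j,$$
$$\Psi_{i+1}(Q_{i+1})-\Psi_{i+1}(Q_i)=\|Q_{i+1}-Y_{i+1}\|^2-\|Q_i-Y_{i+1}\|^2\le4^{2-m}+2b_i\sum_{j=i+1}^{i+m-1}a_j.$$
Add these inequalities over $i<N$, and recall that $\Psi_0(Q_0)=0$. Cauchy–Schwarz, (11) and (13) give
$$\|x_{2^{\bar n}-1}-p_{4^{\bar n}-1}\|^2\le\Psi_N(Q_N)\le32N4^{-m}+4m\sqrt{20W\Lambda}\le32\Lambda+4m\sqrt{20W\Lambda}.$$

The right side does not depend on $\bar n$, so it bounds $\|x^*-p^*\|^2$. Put $M:=d\log(d+1)+\log(1/\Lambda)\ge\log2$. Then $m=O(M)$ and $W=O(dM)$, with absolute constants. Squaring completes the proof. ∎

**Corollary 5.4.** Let $c_d$ be the supremum of $\|x^*-p^*\|/R$ over all problems on $\mathbb R^d$ and all $x_0\notin S$. Then there are absolute constants $c,C>0$ such that
$$(\forall d\ge1)\qquad c\,d^{-5}\le\sqrt3-c_d\le C\,d^{-1/2}.$$

*Proof.* For large $d$, the right inequality is Example 4.4 with $N=\lfloor d/4\rfloor-1$. Enlarging $C$ covers the remaining dimensions.

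For the left inequality, normalize $R=1$. It suffices to consider problems with $\|x^*-p^*\|\ge1$. Write $\Lambda=\theta d^{-5}$. If $\theta\le1$, then Theorem 5.3 gives, with an absolute constant $C'$,
$$1\le C'\,\frac{\log^3(d+1)}d\;\theta\big(1+\log(1/\theta)\big)^3.$$
Hence $\theta$ is bounded below by a positive absolute constant. By Theorem 2.4,
$$\|x^*-p^*\|\le\sqrt{3-\Lambda}\le\sqrt3-\frac{\theta\,d^{-5}}{2\sqrt3}.\qquad∎$$

## Appendix A

**Proof of Lemma 3.3.** For small $\varepsilon$, the numbers $x_K$ and $z_K$ lie in a fixed interval $[b_0,b_1]$ with $b_0>0$. Since $h_\varepsilon\ge0$, the sequence $(z_k)$ is nonincreasing. By (4), $y_k\le b_1$ for all $k\ge K$.

Let $m\ge K$ be the first index with $y_m\le\varepsilon$, allowing $m=\infty$ for now. For $K\le k<m$,
$$\varepsilon\le h_\varepsilon(y_k)\le\varepsilon':=\varepsilon(1+\varepsilon b_1).$$
Define $A_k:=\sum_{j=K}^{k-1}t_j$, $B_K:=0$, $\hat x_K:=x_K$, and
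$$B_{k+1}:=\big(1-\tfrac1{t_k}\big)B_k+\tfrac1{t_k}A_{k+1},\qquad\hat x_{k+1}:=\big(1-\tfrac1{t_k}\big)\hat x_k+\tfrac1{t_k}z_K.$$
By (4) and induction, for finite $k$ with $K\le k\le m$,
$$\varepsilon A_k\le z_K-z_k\le\varepsilon'A_k,\qquad\varepsilon B_k\le\hat x_k-x_k\le\varepsilon'B_k.\tag{A.1}$$
Since $(1-1/t_k)B_k+A_k/t_k=B_{k+1}-1$, the same indices satisfy
$$\varepsilon(B_{k+1}-1)\le\hat x_{k+1}-y_k\le\varepsilon'(B_{k+1}-1).\tag{A.2}$$

The sequences $(A_k)$ and $(B_k)$ do not depend on $\varepsilon$. By (3), $A_k\sim k^2/4$. The differences $E_k:=B_k-A_k/2$ satisfy
$$E_{k+1}=\big(1-\tfrac1{t_k}\big)E_k+\Big(\frac{A_k}{2t_k}-\frac{t_k}2+1\Big),$$
and the last bracket is $o(k)$. Hence $E_k=o(k^2)$ and $B_k\sim k^2/8$.

The left inequality in (A.2) now shows that $m$ is finite. The right inequality gives $\varepsilon'(B_{m+1}-1)\ge b_0-\varepsilon$, so $m\to\infty$ as $\varepsilon\downarrow0$. Moreover,
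$$|\hat x_k-z_K|\le b_1\prod_{j=K}^{k-1}\big(1-\tfrac1{t_j}\big).$$
By (3), both $\hat x_m$ and $\hat x_{m+1}$ therefore tend to $b$.

Since $y_{m-1}>\varepsilon\ge y_m$, (A.2) yields
$$\varepsilon(B_m-1)\le\hat x_m,\qquad\varepsilon'(B_{m+1}-1)\ge\hat x_{m+1}-\varepsilon.$$
Thus $\varepsilon m^2/8\to b$. Consequently, $\varepsilon A_m\to2b$ and $\varepsilon t_m\to0$. As $0\le h_\varepsilon(y_m)\le\varepsilon$, (A.1) gives
$$z_{m+1}=z_m-t_mh_\varepsilon(y_m)\to b-2b=-b.$$

For small $\varepsilon$, we thus have $z_{m+1}<0$ and $x_{m+1}=y_m-h_\varepsilon(y_m)\le0$. By (4) and induction, $y_k\le0$ and $z_k=z_{m+1}$ for every $k>m$. ∎

## Appendix B

**Proof of Lemma 5.1.** Translate so that $P_Sx_0=0$. Then $\|p_k\|\le R$ for all $k$. Put $\rho:=1/(2\sqrt{d+1})$, and let $\Theta$ be a $\rho$-net of the unit sphere with $|\Theta|\le(1+2/\rho)^d$.

Fix $k$ with $\delta_k=\|p_{k+1}-p_k\|>0$, and set $v_m:=p_m-p_k$ for $m>k$. By Lemma 2.3(2), $\|v_l-v_m\|\le\|v_m\|$ for $k<l\le m$. Hence $\langle v_l,v_m\rangle\ge0$ and $\|v_m\|\ge\delta_k/2$.

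By Carathéodory's theorem, each point in the convex hull of the vectors $v_m/\|v_m\|$ is a convex combination of at most $d+1$ of them. Their inner products are nonnegative, so such a point has norm at least $(d+1)^{-1/2}=2\rho$. Normalizing the point of least norm in the closed convex hull gives a unit vector $\theta'$ with $\langle\theta',v_m\rangle\ge2\rho\|v_m\|$ for all $m>k$. Hence some $\theta\in\Theta$ satisfies
$$(\forall m>k)\qquad\langle\theta,p_m-p_k\rangle\ge\rho\|v_m\|\ge\tfrac12\rho\,\delta_k.$$

For every $\theta\in\Theta$, the sequence $k\mapsto\inf_{m\ge k}\langle\theta,p_m\rangle$ is nondecreasing and lies in $[-R,R]$. We have shown that, at step $k$, at least one of these sequences increases by $\rho\delta_k/2$ or more. Therefore $\sum_k\delta_k\le4R|\Theta|/\rho\le LR$. ∎
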